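# The Cost of Dropping Nonnegativity in Minimum Volume Topic Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum volume topic modeling replaces the nonnegativity of the topics by a spectral-norm bound, and the relaxed problem has been claimed to have the same optimum as the original. We ask how often this is true when the topic proportions are Dirichlet, and what is lost when it is not. We derive limit laws for both estimators and, from them, the limiting probability that the relaxation is exact. For three separable topics and uniform proportions it is $1/8$. For $K$ sufficiently scattered topics it is exponentially small in $K$. For Dirichlet topics it tends to one exactly when the vocabulary grows more slowly than an explicit power of the corpus size. With separable topics and $M$ uniformly mixed documents, the relaxation raises the $\ell_1$ error per topic from order $(\log K)/M$ to order $K^{3/2}/M$. One additional linear program removes this loss.

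## 1 Introduction

Latent Dirichlet Allocation (LDA), due to Pritchard et al. (2000) and Blei et al. (2003), represents each document as a point of a simplex whose vertices are the topics. Jang and Hero (2019) estimate this simplex by the smallest one that encloses the documents. Topics are distributions, so the estimate must also lie inside the word simplex. This constraint is awkward because the optimization variable is the inverse of the topic matrix, and they replace it by a singular value bound. Their Lemma 3.1 states that the relaxed solution is nonnegative anyway.

The same choice arises in hyperspectral unmixing. Miao and Qi (2007) keep the endmembers nonnegative, whereas Bioucas-Dias (2009) and Chan et al. (2009) leave their signs free. The choice is immaterial when the *proportions* are sufficiently scattered, since the unconstrained problem then returns the true simplex (Fu et al., 2015; Lin et al., 2015). That condition needs documents on the facets, so a Dirichlet sample violates it almost surely. Without it the constraint can matter: Chen et al. (2023) give a three-word example in which the word simplex is what makes the model identifiable.

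For random samples, the literature has concentrated on rates. Najafi et al. (2021) bound the total variation error of the smallest enclosing simplex by $K^2/M$, up to logarithms, for uniform data. Saberi et al. (2025) treat Gaussian noise, and Li et al. (2026) analyze a scalable surrogate. A rate does not determine the sign of an estimated entry, so our question requires a limit law. The closest result of that kind is by Kabluchko et al. (2022). For uniform samples from a convex body, they show that the affine maps which keep the sample enclosed converge, after rescaling, to a Poisson cell. Poisson linear programs also describe boundary regression (Smith, 1994; Knight, 2001; Chernozhukov, 2005), and we borrow that viewpoint.

### 1.1 Contribution

Lemma 3.1 of Jang and Hero is false, and we determine how often it fails and at what cost.

- We obtain limit laws for the relaxed and the original estimator for every Dirichlet parameter (Proposition 1).
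- We find the limiting probability of exactness for every fixed topic matrix, and a vocabulary threshold for random topics (Propositions 2 and 3).
- We give a one-step correction of the relaxed solution (Proposition 4).
- For separable topics, we show that the error grows polynomially in $K$ under the relaxation and polylogarithmically without it. In the second case we find the exact constant (Proposition 5).

To our knowledge, neither the probability nor the cost has been studied before. As in the identifiability analysis of Jang and Hero, each document is identified with its word distribution. Statements about large $K$ concern the limit laws, so $M\to\infty$ is taken first.

### 1.2 Notation

There are $K\ge3$ topics, $V$ words and $M\ge K$ documents, and $d=K-1$. The true topic matrix $\beta^*$ is $K\times V$ and row-stochastic, with rank $K$ and no zero column. Independently for $m=1,\dots,M$:

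1. Draw $\theta^{(m)}\sim\mathrm{Dir}(\alpha,\dots,\alpha)$.
2. Observe $w^{(m)}=\theta^{(m)}\beta^*$.

The topics are *separable* if each has an anchor word, used by no other topic (Arora et al., 2013). *Sufficiently scattered* topics (Huang et al., 2016) satisfy in particular $z\beta^*\ge0\Rightarrow\|z\|_2\le z\cdot\mathbf 1$.

The norm $\|\cdot\|_1$ is entrywise. Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. For a $K\times K$ matrix $X$ with zero diagonal, put
$$L(X)=X-\mathrm{diag}(X\mathbf 1),\qquad s(X)=\sum_{k,j}X_{kj}.$$
Its rows $X_{k\cdot}$ and columns $X_{\cdot j}$ are read as vectors in $\mathbb R^d$ by omitting the diagonal entry. The error scale is
$$\varepsilon=(\Gamma(1+\alpha)/M)^{1/\alpha}.$$

## 2 Proposed Approach

Every simplex that encloses the corpus has vertex matrix $\beta=Z\beta^*$ with $Z\mathbf 1=\mathbf 1$. Its volume relative to the true simplex is $|\det Z|$. The original problem is
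$$\min|\det Z|\quad\text{s.t.}\quad Z\mathbf 1=\mathbf 1,\quad\theta^{(m)}Z^{-1}\ge0\ \ \forall m,\quad Z\beta^*\ge0.\tag{P}$$
Let $E_K$ be an orthonormal basis of the span of the documents, and let $\gamma=(\beta E_K)^{-1}$. The relaxed constraint $\sigma_{\min}(\gamma)\ge1/R$ gives
$$\min|\det Z|\quad\text{s.t.}\quad Z\mathbf 1=\mathbf 1,\quad\theta^{(m)}Z^{-1}\ge0\ \ \forall m,\quad\|Z\beta^*\|_{\rm op}\le R.\tag{R}$$
We assume $R\ge(1+c_0)\|\beta^*\|_{\rm op}$ for a fixed $c_0>0$, so that the truth is interior to the ball. The relaxation is *exact* if some solution of (R) has $Z\beta^*\ge0$.

**A counterexample:** Let $\beta^*=I_3$, $R\ge1.1$ and $q=\frac12+\delta$ with $\delta>0$ small. Take the documents
$$(q,1-q,0),\quad(1-q,q,0),\quad(q,0,1-q),\quad(1-q,0,q).$$
A nonnegative enclosing triangle needs two vertices on each of the two edges that carry documents. One vertex is therefore $(1,0,0)$, and $|\det Z|\ge q^2>1/4$.

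The triangle with vertices
$$\Big(1-q,\tfrac{3q}2,-\tfrac q2\Big),\quad\Big(1-q,-\tfrac q2,\tfrac{3q}2\Big),\quad\Big(\tfrac12+3\delta,\tfrac14-\tfrac{3\delta}2,\tfrac14-\tfrac{3\delta}2\Big)$$
also encloses the documents. It has $|\det Z|=8q\delta$, and its spectral norm tends to $\sqrt{9/8}<1.1$ as $\delta\to0$. So the two optimal volumes can differ by any factor, even for separable topics. The published argument projects the vertices onto the word simplex, but the projected simplex need not enclose the documents.

### 2.1 The Facet Problem

Let $t_1<t_2<\cdots$ be a unit-rate Poisson process and put $h_i=t_i^{1/\alpha}$. Independently, let $g,g_1,g_2,\ldots\in\mathbb R^d$ have i.i.d. $\mathrm{Gamma}(\alpha)$ entries. Define
$$\mathcal P=\{x\in\mathbb R^d:g_i\cdot x\le h_i\ \ \forall i\},\qquad\Lambda_\alpha(x)=\mathbb E(g\cdot x)_+^\alpha.$$
The number of constraints violated by a fixed $x$ is Poisson with mean $\Lambda_\alpha(x)$, so
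$$\mathbb P(x\in\mathcal P)=e^{-\Lambda_\alpha(x)}.\tag1$$
Let $\xi$ maximize $\mathbf 1\cdot x$ over $\mathcal P$, and let $\xi^+$ maximize it over $\mathcal P\cap\mathbb R^d_+$.

**Geometric interpretation:** The coordinates of $x$ are the heights of a fitted facet above the $d$ vertices of a true facet. Each nearby document imposes one constraint, and $\mathbf 1\cdot x$ is the volume saved. A negative coordinate means that a fitted vertex has left the true simplex.

**Lemma 1.** *Almost surely, only finitely many constraints meet any bounded set, the recession cone of $\mathcal P$ is $-\mathbb R_+^d$, and $\xi,\xi^+$ exist and are unique. Let $G$ have rows $g_1,\dots,g_d$. Then $\xi$ has density*
$$f(x)=\frac{\alpha^d}{d!}e^{-\Lambda_\alpha(x)}\,\mathbb E\Big[|\det G|\;1\{\mathbf 1\in\mathrm{cone}(g_1,\dots,g_d),\ Gx>0\}\prod_{i=1}^d(g_i\cdot x)^{\alpha-1}\Big].\tag2$$
*This density is positive exactly on $\{\mathbf 1\cdot x>0\}$, and $\Lambda_\alpha(\xi)\sim\mathrm{Gamma}(d)$.*

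Densities of this form appear in the boundary regression papers cited above. The last claim is a gamma-type identity in the sense of Møller and Zuyev (1996).

*Proof.* The number of $i$ with $\|g_i\|_1/h_i>\delta$ has finite mean, which gives local finiteness. The directions of the $g_i$ are dense in the orthant, which gives the recession cone. Hence $\mathcal P\cap\{\mathbf 1\cdot x\ge0\}$ is a polytope, and both maxima exist.

A non-unique maximum would put $\mathbf 1$ in the span of $d-1$ vectors chosen among the $g_i$ and the coordinate vectors. This has probability zero.

Almost surely exactly $d$ constraints are active at $\xi$. By duality, $d$ constraints $(G,h)$ form the active set if and only if $\mathbf 1$ lies in the cone of their normals and $G^{-1}h$ violates no other constraint. The $h_i$ have intensity $\alpha h^{\alpha-1}$. The Mecke formula, (1) and the substitution $h=Gx$ now give (2).

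The indicator in (2) forces $\mathbf 1\cdot x>0$. Conversely, if $\mathbf 1\cdot x>0$, the indicator equals one whenever the $g_i$ are close to $\mathbf 1$ and surround it.

Along a ray $x=ru$, the law of $\xi$ is proportional to $r^{d\alpha-1}e^{-r^\alpha\Lambda_\alpha(u)}dr$. This gives the gamma law. ∎

### 2.2 Topic Estimation

For document $m$ and topic $j$, put $a^{(m,j)}=\varepsilon\,\theta^{(m)}_{-j}/\theta_j^{(m)}\in\mathbb R_+^d$.

**Lemma 2.** *Fix $\delta>0$ and keep only points of $\ell_1$ norm greater than $\delta$. The $K$ point sets $\{a^{(m,j)}\}_{m\le M}$ converge jointly, in total variation, to independent copies of $\{g_i/h_i\}_{i\ge1}$.*

*Proof.* A change of variables in the Dirichlet density shows that each set has mean density
$$\frac{\alpha\,\Gamma(K\alpha)}{\Gamma(\alpha)^d}\,(\varepsilon+\|a\|_1)^{-K\alpha}\prod_ka_k^{\alpha-1}.\tag3$$
As $\varepsilon\to0$, this increases to the intensity of $\{g_i/h_i\}$, which is integrable on $\|a\|_1>\delta$.

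A document contributes to set $j$ only if $\theta_j<\varepsilon/\delta$. Since $\theta_j+\theta_l\sim\mathrm{Beta}(2\alpha,(K-2)\alpha)$, it contributes to two sets with probability $O(M^{-2})$. Discard such documents. What remains is a binomial process on $K$ disjoint copies of the space, and its mean measure converges in total variation. It therefore converges in total variation to the Poisson process. ∎

We consider two models for the topics.

**Assumption 1** (*fixed topics*). The matrix $\beta^*$ does not depend on $M$.

**Assumption 2** (*Dirichlet topics*). The rows of $\beta^*$ are i.i.d. $\mathrm{Dir}(\eta,\dots,\eta)$, independent of the proportions, and $V\to\infty$. With $\varepsilon'=(\Gamma(1+\eta)/V)^{1/\eta}$, we have $\varepsilon/\varepsilon'\to\tau\in[0,\infty]$.

The *anchored regime* means either Assumption 1 with separable topics or Assumption 2 with $\tau=\infty$. In this regime, for each $k\ne j$ there is a word $v$ with
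$$\beta^*_{kv}/\beta^*_{jv}=o_P(\varepsilon),\qquad\beta^*_{lv}/\beta^*_{jv}=o_P(1)\quad(l\ne j).\tag4$$

For separable topics, take an anchor word of topic $j$. Under Assumption 2, write $\beta^*_{kv}=b_{kv}/b_{k+}$, where the $b_{kv}$ are i.i.d. $\mathrm{Gamma}(\eta)$ and $b_{k+}$ is the row sum. Then $b_{k+}/b_{j+}\to1$ in probability, and Lemma 2 applies to the columns of $b$ with $(V,\eta)$ in place of $(M,\alpha)$. The $k$-th limit process has points with directions arbitrarily close to the $j$-th axis. The corresponding words have $b_{kv}/b_{jv}=O_P(\varepsilon')=o_P(\varepsilon)$. Letting the direction approach the axis slowly gives (4).

Take independent copies $\mathcal P_1,\dots,\mathcal P_K$ of $\mathcal P$. Let $\Xi$ and $\Xi^+$ be the zero-diagonal matrices whose $j$-th columns are the maximizers $\xi$ and $\xi^+$ for $\mathcal P_j$. Order the rows of any solution $Z$ so that it is closest to $I$, and write
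$$Z=I+\varepsilon L(X).$$

**Proposition 1.** *The proportions can be coupled with $\mathcal P_1,\dots,\mathcal P_K$, independently of the topics, so that the following hold in probability, uniformly over solutions.*

*(a) For (R), $X\to\Xi$.*

*(b) For (P) in the anchored regime, $X\to\Xi^+$.*

*In both cases $-\log|\det Z|=\varepsilon\,(s(X)+o_P(1))$.*

*Proof.* By Lemma 2 there are $\delta_M\to0$ and a coupling under which, with probability tending to one, the sample points and the Poisson points of norm above $\delta_M$ coincide. It suffices to argue along subsequences. We may therefore assume that almost surely they coincide for all large $M$, and in case (b) that (4) holds almost surely. The rest of the argument is deterministic.

*Consistency.* The identity is feasible, so every solution has $|\det Z^{-1}|\ge1$. Documents accumulate at every vertex of the probability simplex, and $Z^{-1}$ maps them into that simplex. Hence $Z^{-1}$ is bounded and its limit points are stochastic matrices. By Hadamard's inequality they are permutations. Thus $Z\to I$.

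*Linearization.* Write $Z^{-1}=I-\varepsilon L(Y)$. Then
$$Y=X+O(\varepsilon\|X\|^2),\qquad-\log\det Z=\varepsilon s(X)+O(\varepsilon^2\|X\|^2).\tag5$$
The enclosure constraints are exactly
$$a^{(m,j)}\cdot Y_{\cdot j}\le1+\varepsilon(Y\mathbf 1)_j\qquad\text{for all }m,j.\tag6$$

*Boundedness.* Suppose $\|X\|\to\infty$ and $X/\|X\|\to U\ne0$ along a subsequence. Since $\varepsilon\|X\|\to0$, (5) and (6) put each column of $U$ in the recession cone, so $U\le0$. But $\det Z\le1$ and (5) give $s(U)\ge0$, a contradiction. So $X$ is bounded, and by (6) the $j$-th column of any limit point lies in $\mathcal P_j$.

In case (b), divide $(Z\beta^*)_{kv}\ge0$ by $\varepsilon\beta^*_{jv}$, with $v$ as in (4). This gives $X_{kj}\ge-o(1)$, so the limit points are also nonnegative.

*Optimality.* Let $X^0$ have its columns in the $\mathcal P_j$, and let $0<\lambda<1$. For large $M$, the matrix $I+\varepsilon L(\lambda X^0)$ satisfies (6). Indeed, points of small norm cannot violate (6), and the finitely many others have slack at least $1-\lambda$ in the limit. This matrix also satisfies the ball constraint, and it is nonnegative if $X^0\ge0$.

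Compare objectives using (5) and let $\lambda\uparrow1$. Every limit point of $X$ maximizes $s$ over the relevant limiting set, and Lemma 1 identifies it. ∎

**Remark:** By (3), (6) and dominated convergence, $M$ times the probability that a new document falls outside the relaxed simplex tends to $\sum_j\Lambda_\alpha(\Xi_{\cdot j})$. This limit is $\mathrm{Gamma}(K(K-1))$ for every $\alpha$. For $\alpha=1$ that probability is the total variation error, so this sharpens the rate of Najafi et al. (2021) to an exact limit law.

## 3 Exactness of the Relaxation

### 3.1 Probability of Exactness

Let $p_K=\mathbb P(\xi\ge0)$. By Lemma 1, $0<p_K<1$.

**Proposition 2.**

*(a) Under Assumption 1, the probability of exactness tends to*
$$\pi(\beta^*)=\mathbb P\big((\Xi\beta^*)_{kv}\ge0\text{ whenever }\beta^*_{kv}=0\big).$$
*This equals $1$ if and only if $\beta^*$ has no zero entry. For separable topics it equals $p_K^K$, its smallest possible value.*

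*(b) Under Assumption 2 with $\tau<\infty$, the probability tends to*
$$\mathbb E\exp\Big(-\tau^\eta\sum_{k=1}^K\Lambda_\eta(-\Xi_{k\cdot})\Big).$$
*This decreases strictly from $1$ to $p_K^K$, which is also the limit when $\tau=\infty$. In particular, the relaxation is exact with probability tending to one if and only if $V=o(M^{\eta/\alpha})$.*

*(c) For three topics, $p_3=1-2\,\mathbb P\big(\mathrm{Beta}(\alpha,2\alpha)>\tfrac12\big)$.*

Separability was offered as a sufficient condition for exactness. By part (a), it is the least favorable case.

*Proof.* (a) Positive entries of $\beta^*$ stay positive because $Z\to I$. At a zero entry, $(Z\beta^*)_{kv}=\varepsilon(X\beta^*)_{kv}$. The entries of a row of $\Xi$ are independent and have densities, so $(\Xi\beta^*)_{kv}$ has no atom at zero. Proposition 1 gives the formula.

A given row of $\Xi$ is negative with positive probability, so any zero entry makes $\pi(\beta^*)<1$. The event defining $\pi(\beta^*)$ always contains $\{\Xi\ge0\}$. For separable topics the two events coincide, since an anchor word of topic $j$ forces $\Xi_{kj}\ge0$ for all $k\ne j$.

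(b) Put $\tilde X_{kj}=X_{kj}b_{k+}/(Z_{kk}b_{j+})$, so that $\tilde X\to\Xi$. Row $k$ of $Z\beta^*$ is nonnegative exactly when
$$-\frac{\varepsilon}{\varepsilon'}\,\tilde X_{k\cdot}\cdot\frac{\varepsilon'b_{-k,v}}{b_{kv}}\le1\quad\text{for every word }v.$$
Suppose $\tau<\infty$. By Lemma 2 applied to the words, this condition becomes $-\tau\Xi_{k\cdot}\in\mathcal P'_k$. Here the $\mathcal P_k'$ are copies of $\mathcal P$ with parameter $\eta$, independent of each other and of $\Xi$. A fixed point lies on the boundary of $\mathcal P_k'$ with probability zero, so (1) gives the formula. The monotonicity and the limit follow because $\Lambda_\eta(-x)=0$ exactly when $x\ge0$.

Suppose $\tau=\infty$. Then (4) shows that exactness forces $X\ge-o_P(1)$. Conversely, $X\ge0$ implies exactness once $Z$ is close to $I$. The limit is therefore $\mathbb P(\Xi\ge0)=p_K^K$.

(c) Here $d=2$. The function
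$$u\mapsto\max\{x_1+x_2:x\in\mathcal P,\ x_1=u\}$$
is concave. Its slope at $0$ is $1-g_{I1}/g_{I2}$, where $I$ minimizes $h_i/g_{i2}$. Hence, almost surely, $\xi_1<0$ if and only if $g_{I1}>g_{I2}$.

The points $(t_i/g_{i2}^\alpha,\,g_i)$ form a Poisson process. Its intensity is Lebesgue measure times the law of $g$ weighted by the $\alpha$-th power of the second coordinate. Thus $g_{I1}$ and $g_{I2}$ are independent, with laws $\mathrm{Gamma}(\alpha)$ and $\mathrm{Gamma}(2\alpha)$. Finally, $\xi_1+\xi_2>0$, so the events $\xi_1<0$ and $\xi_2<0$ are disjoint. ∎

### 3.2 Many Topics

The next lemma, proved in Appendix A.2, describes a relaxed facet in high dimension.

**Lemma 3.** *With probability at least $1-Ce^{-cd}$,*
$$cd^{1/\alpha}\le\mathbf 1\cdot\xi\le Cd^{1/\alpha},\qquad\|\xi\|_2\le Cd^{1/\alpha},\qquad\|\xi\|_1\ge cd^{1/2+1/\alpha}.$$

In words, a typical coordinate of $\xi$ is $\sqrt d$ times larger in size than the average coordinate. The facet saves volume by tilting, and the tilt produces heights of both signs.

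**Proposition 3.**

*(a) If $r$ rows of $\beta^*$ contain a zero, then $\pi(\beta^*)\le Ce^{-cr}$. In particular, $\pi(\beta^*)\le Ce^{-cK}$ for sufficiently scattered topics.*

*(b) For separable topics, $\pi(\beta^*)\le e^{-cK^2}$. If also $\alpha=1$, then*
$$\log\pi(\beta^*)=-\tfrac12K^2\log K+O(K^2).$$

*Proof.* (a) We may assume that $K$ is large. Condition on the unordered list of entries of each column of $\Xi$. Outside an event of probability $CKe^{-cK}$, all columns satisfy Lemma 3.

By exchangeability, the columns are now independent uniform permutations of their lists. Such a family is negatively associated (Joag-Dev and Proschan, 1983). Consequently, for increasing events that depend on different rows, the probability of the intersection is at most the product of the probabilities. The event $(\Xi\beta^*)_{kv}\ge0$ is increasing and depends only on row $k$. It therefore suffices to show that it fails with conditional probability at least $c$ whenever $\beta^*_{kv}=0$.

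The variables $U_j=d^{1/2-1/\alpha}\,\Xi_{kj}$, $j\ne k$, are conditionally independent. By Lemma 3,
$$0\le\mathbb EU_j\le Cd^{-1/2},\qquad\mathbb EU_j^2\le C,\qquad\mathbb E|U_j|\ge c.$$
Their centered versions thus satisfy the anti-concentration bound (7) of Appendix A.1, with a constant $\kappa$.

Put $u_j=\beta^*_{jv}$, and split the indices into $J$ blocks of size at most $2d/J$. For a block $B$, the mean of $\sum_{j\in B}u_jU_j$ is at most $C\sqrt{2/J}\,\|u_B\|_2$. Choose the constant $J$ so that this is at most $\kappa\|u_B\|_2$. By (7) applied to $-u_B$, the block sum is at most $-\kappa\|u_B\|_2$ with probability at least $\kappa$. The blocks are independent and $u\neq0$, so the total is negative with probability at least $\kappa^J$. This proves the bound.

If row $k$ of $\beta^*$ had no zero, then $z=e_k-\delta e_j$ would satisfy $z\beta^*\ge0$ and $\|z\|_2>z\cdot\mathbf 1$ for small $\delta>0$. So sufficiently scattered topics have $r=K$.

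(b) If $\xi\ge0$, then $\|\xi\|_1=\mathbf 1\cdot\xi$. For large $d$ this is incompatible with the bounds of Lemma 3, so $p_K\le Ce^{-cd}$. Since $p_K<1$ for every $K\geq 3$, we get $p_K\le e^{-cK}$.

Now let $\alpha=1$, and put
$$D=\frac1{d!}\,\mathbb E\big[|\det G|\,1\{\mathbf 1\in\mathrm{cone}(g_1,\dots,g_d)\}\big].$$
By (2), $f\le De^{-\Lambda_1}$, with equality on the open orthant. There $\Lambda_1(x)=\mathbf 1\cdot x$, so integration gives $p_K=D$.

We have $\mathbb E(\det G)^2=d!\det(I+\mathbf 1\mathbf 1^T)=(d+1)!$. Hence $p_K\le\sqrt{(d+1)!}\,/d!$.

In the other direction, $\Lambda_1(x)\ge c\|x\|_2$ on the support of $f$, by (8) of Appendix A.2. Therefore
$$1=\int f\le p_K\int_{\mathbb R^d}e^{-c\|x\|_2}dx\le p_K\,C^dd^{d/2}.$$
Together these give $\log p_K=-\frac d2\log d+O(d)$. ∎

### 3.3 A One-Step Correction

Nonnegativity is linear in $Z$, and enclosure is linear in $Z^{-1}$. Near the relaxed solution we can keep the first constraint exactly and linearize the second.

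> **Algorithm 1: Nonnegative correction**
>
> **Input:** a solution $\hat\beta$ of (R) and its fitted proportions $\hat\theta$.
>
> 1. Solve the linear program
> $$\min_A\ \operatorname{tr}A\quad\text{s.t.}\quad A\mathbf 1=0,\quad(I+A)\hat\beta\ge0,\quad\hat\theta(I-A)\ge0.$$
> 2. Return the row-stochastic matrix $(I+A)\hat\beta$.

**Proposition 4.** *In the anchored regime, the linear program has a solution with probability tending to one. Write its output as $(I+\varepsilon L(X))\beta^*$. Then $X\to\Xi^+$ in probability under the coupling of Proposition 1. The output thus agrees to first order with the solution of (P).*

The proof is in Appendix A.4.

## 4 Performance Comparison

Table 1 evaluates Proposition 2 for three topics in the anchored regime.

| $\alpha$ | $\to0$ | $1/2$ | $1$ | $2$ | $3$ | $5$ |
|---|---|---|---|---|---|---|
| $p_3^3$ | $1/27$ | $0.071$ | $1/8$ | $0.244$ | $0.359$ | $0.552$ |

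*Table 1: Limiting probability that the relaxation is exact.*

The three-topic simulations of Jang and Hero use $\eta=0.1$, $V=1200$ and $M=1000$. Word sampling noise aside, their choice $\alpha=0.1$ has $(\varepsilon/\varepsilon')^\eta=1.2$ and lies in the critical window. Their choices $\alpha=3$ and $\alpha=5$ lie far into the anchored regime.

We next compare the sizes of the two errors.

**Lemma 4.** *As $d\to\infty$, $\ \mathbf 1\cdot\xi^+/(\log d)^{1/\alpha}\to(1+\alpha)^{1/\alpha}/\alpha$ in $L^1$.*

The proof is in Appendix A.3.

**Proposition 5.** *As $K\to\infty$, with probability tending to one,*
$$cK^{1/\alpha}\le\frac{s(\Xi)}K\le CK^{1/\alpha},\qquad cK^{1/2+1/\alpha}\le\frac{\|\Xi\|_1}K\le CK^{1/2+1/\alpha},$$
*whereas*
$$\frac{s(\Xi^+)}K=\frac{\|\Xi^+\|_1}K=\frac{1+o_P(1)}{\alpha}\big((1+\alpha)\log K\big)^{1/\alpha}.$$

*Proof.* Apply Lemma 3 to all $K$ columns, using a union bound and $\|\xi\|_1\le\sqrt d\,\|\xi\|_2$. For $\Xi^+$, average Lemma 4 over the columns. ∎

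To read this as a topic error, suppose that anchor words carry mass at least $a_0>0$ in every topic. Then
$$a_0\,\varepsilon\|X\|_1\le\|Z\beta^*-\beta^*\|_1\le2\varepsilon\|X\|_1.$$
Table 2 lists the resulting orders for fixed $a_0$.

| | Relaxed problem (R) | Original problem (P), or Algorithm 1 |
|---|---|---|
| $\log(\text{true volume}/\text{fitted volume})$ | $\asymp K\,(K/M)^{1/\alpha}$ | $\sim\frac K\alpha\big(\Gamma(\alpha+2)(\log K)/M\big)^{1/\alpha}$ |
| mean $\ell_1$ error per topic | $\asymp\sqrt K\,(K/M)^{1/\alpha}$ | $\asymp((\log K)/M)^{1/\alpha}$ |

*Table 2: The cost of the relaxation, as $M\to\infty$ and then $K\to\infty$.*

**Remark:** Setting the negative entries of the relaxed solution to zero and renormalizing does not improve its order. Since $s(\Xi)>0$, at least half of $\|\Xi\|_1$ comes from positive entries. These place mass on the anchor words of other topics, and clipping leaves that mass in place.

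## 5 Discussion

For fixed topics, the spectral relaxation is asymptotically exact only when every topic uses every word. For Dirichlet topics, it is asymptotically exact only when $V=o(M^{\eta/\alpha})$. With separable topics, nonnegativity stops the fitted facets from tilting out of the true simplex, and this changes the dependence of the error on $K$ from polynomial to polylogarithmic.

The comparison is between the two volume programs and is not a minimax statement. On noiseless separable corpora, anchor-word methods recover the topics exactly. We have not treated finite document lengths, a finite hinge penalty, or explicit joint growth of $K$ and $M$. The leading constants for $\Xi$ in Proposition 5 also remain to be found.

## A Analysis of the Facet Problem

### A.1 Two standard tools

**Anti-concentration.** Let $U_j$ be independent and centered, with $\mathbb EU_j^2\le C$ and $\mathbb E|U_j|\ge c$. Then there is $\kappa>0$, depending only on $c$ and $C$, such that for every real vector $u$,
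$$\mathbb P\Big(\sum_ju_jU_j\ge2\kappa\|u\|_2\Big)\ge\kappa.\tag7$$
Indeed, symmetrization, Jensen's inequality and Khintchine's inequality give $\mathbb E|\sum u_jU_j|\ge c\|u\|_2/(2\sqrt2)$. The positive part of the sum has half this mean, and its second moment is at most $C\|u\|_2^2$. The Paley–Zygmund inequality gives (7).

**Small-ball method.** We use a one-sided form of the method of Mendelson (2015); see also Tropp (2015). Let $U,U_1,\dots,U_n$ be i.i.d. random vectors, and put $\zeta=n^{-1/2}\sum_i\pm U_i$ with independent random signs. Suppose that a set $T$ satisfies
$$\inf_{u\in T}\mathbb P(U\cdot u\ge2\kappa)\ge\kappa,\qquad\omega:=\mathbb E\sup_{u\in T}\zeta\cdot u\le\kappa^2\sqrt n/4.$$
Then, with probability at least $1-e^{-\kappa^2n/2}$, every $u\in T$ has $U_i\cdot u>\kappa$ for some $i\le n$.

To see this, let $\psi(z)=\min\{1,(z/\kappa-1)_+\}$ and
$$F=\sup_{u\in T}\Big[\mathbb E\psi(U\cdot u)-\frac1n\sum_i\psi(U_i\cdot u)\Big].$$
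Symmetrization and contraction give $\mathbb EF\le2\omega/(\kappa\sqrt n)\le\kappa/2$. If the conclusion fails, then $F\ge\kappa$. The bounded differences inequality gives the stated probability.

In both applications below, Rosenthal's inequality bounds each fixed moment of the coordinates of $\zeta$, uniformly in $n$.

### A.2 Proof of Lemma 3

We may take $d$ large. Each exceptional event below has probability at most $Ce^{-cd}$.

*Upper bounds.* For $\mathbf 1\cdot x\ge0$, put $\nu(x)=\|x\|_2+\mathbf 1\cdot x$. Write $g\cdot x=\alpha\mathbf 1\cdot x+(g-\alpha\mathbf 1)\cdot x$. By (7) with $2\kappa\le\alpha$, and by Rosenthal's inequality,
$$\mathbb P\big(g\cdot x\ge2\kappa\nu(x)\big)\ge\kappa,\qquad c\,\nu(x)^\alpha\le\Lambda_\alpha(x)\le C\nu(x)^\alpha.\tag8$$
Since $\Lambda_\alpha(\xi)\sim\mathrm{Gamma}(d)$, outside an exceptional event
$$c_1d^{1/\alpha}\le\nu(\xi)\le Cd^{1/\alpha},\tag9$$
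where $c_1>0$ depends only on $\alpha$. This proves both upper bounds.

*Lower bound on $\|\xi\|_1$.* For a small constant $\rho$, let
$$T=\{u:\mathbf 1\cdot u\ge0,\ \nu(u)=1,\ \|u\|_1\le\rho^2\sqrt d\}.$$
For $u\in T$, splitting the coordinates of $\zeta$ at level $1/\rho$ gives
$$\zeta\cdot u\le\rho\sqrt d+\Big(\sum_k\zeta_k^2\,1\{|\zeta_k|>1/\rho\}\Big)^{1/2}.$$
Take $U_i=g_i$. The fourth-moment bound gives $\omega\le C\rho\sqrt d$. So the small-ball method applies with $n=\lceil C'\rho^2d\rceil$, where $C'$ does not depend on $\rho$.

Outside an exceptional event we also have $t_n\le2n$. If $\xi/\nu(\xi)$ belonged to $T$, feasibility would give
$$\kappa\nu(\xi)<h_n\le(2n)^{1/\alpha}.$$
For small $\rho$ this contradicts (9). Hence $\|\xi\|_1>\rho^2\sqrt d\,\nu(\xi)\ge cd^{1/2+1/\alpha}$.

*Lower bound on $\mathbf 1\cdot\xi$.* By duality there is a finitely supported $y^*\ge0$ with
$$\sum_iy^*_ig_i=\mathbf 1,\qquad\sum_iy^*_ih_i=\mathbf 1\cdot\xi.$$
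In particular, $y^*$ is orthogonal to the i.i.d. sequences
$$U_l=(g_{i,2l-1}-g_{i,2l})_{i\ge1},\qquad l\le n:=\lfloor d/2\rfloor.$$

Put $H=(\rho d)^{1/\alpha}$ for a new small constant $\rho$, and condition on $(h_i)$. Let $T$ be the set of finitely supported $y\ge0$ with $\|y\|_2=1$ and $\sum y_ih_i\le H\sum y_i$. For $y\in T$,
$$\zeta\cdot y\le\sum_iy_i\Big(\zeta_i+1-\frac{h_i}H\Big)\le\Big(\sum_i\Big(\zeta_i+1-\frac{h_i}H\Big)_+^2\Big)^{1/2}.$$
The moment bound of order $2+2\alpha$ therefore gives
$$\omega\le C\Big(\sum_i\min\{1,(\rho d/t_i)^2\}\Big)^{1/2}.$$
This Poisson sum has mean $2\rho d$ and terms at most one, so it is at most $4\rho d$ outside an exceptional event.

For small $\rho$, (7) and the small-ball method show that no $y\in T$ is orthogonal to all the $U_l$. Thus $y^*/\|y^*\|_2\notin T$, which means
$$\sum_iy_i^*<\mathbf 1\cdot\xi/H.$$

Finally, let $\bar g_i=\mathbf 1\cdot g_i/d$. The expected number of $i$ with $\bar g_i>2\alpha+h_i/H$ is $\rho d\,\mathbb E(\bar g_1-2\alpha)_+^\alpha\le Ce^{-cd}$. When there is no such $i$,
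$$1=\sum_iy_i^*\bar g_i\le(2\alpha+1)\,\mathbf 1\cdot\xi/H.$$
This gives $\mathbf 1\cdot\xi\ge cd^{1/\alpha}$. ∎

### A.3 Proof of Lemma 4

For a real parameter $n$, put $H=n^{1/\alpha}$ and $y_i=(H/h_i-1)_+$. Define
$$A_n=\sum_i\Big(1-\frac{h_i}H\Big)_+,\qquad B_n=\sum_i\Big(\log\frac n{t_i}\Big)_+,\qquad S_k=\sum_iy_ig_{ik}.$$
The Poisson sums $A_n$ and $B_n$ have means $n/(1+\alpha)$ and $n$, and variances $O(n)$. Given $(h_i)$, the $S_k$ are i.i.d., and
$$\mathbb Ee^{-S_k}=\prod_i(1+y_i)^{-\alpha}=e^{-B_n}.$$

*Upper bound.* Take $n=(1+\alpha)\log d$. Summing the constraints with weights $y_i$, and using $\xi^+\ge0$, gives
$$(\mathbf 1\cdot\xi^+)\min_kS_k\le HA_n.$$
By Markov's inequality and a union bound, $\min_kS_k\ge B_n-\log d-\sqrt{\log d}$ with probability tending to one. The right side is $(\alpha+o_P(1))\log d$, while $A_n=(1+o_P(1))\log d$. Hence $\mathbf 1\cdot\xi^+\le(1+o_P(1))H/\alpha$.

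*Lower bound.* We build a feasible point from truncated importance weights, in the manner of Chatterjee and Diaconis (2018). Fix $0<\rho<1/2$ and take $n=(1-2\rho)(1+\alpha)\log d$. Condition on the arrival times below $n$. With probability tending to one, there are at most $2n$ of them, and $A_n,B_n$ are within $n^{2/3}$ of their means.

The likelihood ratio $\ell_k=e^{B_n-S_k}$ tilts the variables $g_{ik}$ with $t_i\le n$ into independent gammas of shape $\alpha$ and mean $\mu_i=\alpha h_i/H$. Under this tilt, $S_k$ has mean $\alpha A_n$ and variance at most $\alpha A_n$. Hence $\log\ell_k/\log d\to1-2\rho$ in tilted probability. Set
$$u_k=d^{-1}\ell_k\,1\{\ell_k\le d^{1-\rho}\}.$$
Changing measure gives
$$\mathbb E(\mathbf 1\cdot u)\to1,\qquad\mathrm{Var}(\mathbf 1\cdot u)\le d^{-\rho},$$
and, for $t_i\le n$,
$$\mathbb E(g_i\cdot u)\le\mu_i,\qquad\mathrm{Var}(g_i\cdot u)\le Cd^{-\rho}\mu_i^2.$$

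Put $x=Hu/(\alpha(1+\rho))\ge0$. By Chebyshev's inequality and a union bound over at most $2n$ indices, $x$ satisfies all constraints with $t_i\le n$, with probability tending to one.

The constraints with $t_i>n$ are independent of $u$. On the event $\mathbf 1\cdot u\le1+\rho/2$ we have $\|u\|_2^2\le2d^{-\rho}$. Given such a $u$, the expected number of these constraints that $x$ violates is
$$n\,\mathbb E\Big[\Big(\frac{g\cdot u}{\alpha(1+\rho)}\Big)^\alpha-1\Big]_+\le\frac{Cn}{\rho}\,d^{-\rho/2}\to0,$$
by the Cauchy–Schwarz and Chebyshev inequalities. Thus $x\in\mathcal P$ with probability tending to one, and
$$\mathbf 1\cdot\xi^+\ge(1-o_P(1))\frac{H}{\alpha(1+\rho)}.$$
Letting $\rho\downarrow0$ proves convergence in probability.

*Uniform integrability.* Let $m=\lceil\log d\rceil$ and $\bar S_k=m^{-1}\sum_{i\le m}g_{ik}$. Averaging the first $m$ constraints gives $\mathbf 1\cdot\xi^+\le h_m/\min_k\bar S_k$.

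Put $q=m\alpha/2$, which is at least $2$ for large $d$. Log-convexity of $\Gamma$ gives
$$\mathbb E\bar S_k^{-q}=m^q\,\Gamma(q)/\Gamma(2q)\le(2/\alpha)^q.$$
Hence $\mathbb E\max_k\bar S_k^{-2}\le d^{2/q}(2/\alpha)^2\le C$. The variable $h_m$ is independent of the $\bar S_k$, and $\mathbb Eh_m^2\le Cm^{2/\alpha}$. The ratio in the lemma is therefore bounded in $L^2$, and the convergence holds in $L^1$. ∎

### A.4 Proof of Proposition 4

Work along a subsequence as in the proof of Proposition 1. Write $\hat\beta=\hat Z\beta^*$ with $\hat Z=I+\varepsilon L(\hat X)$, so that $\hat X\to\Xi$. Put $Z=(I+A)\hat Z=I+\varepsilon L(X)$. This is an affine bijection between $A$ and $X$, so the program is linear in $X$.

For bounded $X$ we have $A=O(\varepsilon)$ and
$$-\operatorname{tr}A=\varepsilon\big(s(X)-s(\hat X)\big)+O(\varepsilon^2),\qquad\hat Z^{-1}(I-A)=Z^{-1}(I-A^2).$$
The last matrix has row sums one and equals $I-\varepsilon L(Y)$ with $Y=X+O(\varepsilon)$. The constraints of the program are therefore (6) and $Z\beta^*\ge0$.

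Two facts from the proof of Proposition 1 carry over:

- The limit points of bounded feasible sequences have $j$-th column in $\mathcal P_j\cap\mathbb R_+^d$.
- For each $0<\lambda<1$, the matrix $\lambda\Xi^+$ is eventually feasible.

By the second fact, there is a feasible sequence $X^0\to\Xi^+$.

Fix $r>0$. Suppose that, infinitely often, some feasible $X$ at distance at least $r$ from $X^0$ has an objective value at least as good. By linearity, the same holds for the point at distance exactly $r$ from $X^0$ on the segment joining them. By the first fact, a limit of these points maximizes $s$ over $\prod_j(\mathcal P_j\cap\mathbb R_+^d)$. It differs from $\Xi^+$, which contradicts Lemma 1.

So the feasible points at least as good as $X^0$ eventually form a nonempty compact set, and this set shrinks to $\Xi^+$. ∎
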